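# A Cube-Root Law for Stable Linear Approximations to Dynamic Programming with Local Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Roy and Tsitsiklis showed that when a controlled process moves between neighboring points of a large grid, a stochastic form of value iteration converges with affine approximations. We ask how much richer the approximation can be before locality stops guaranteeing convergence. For multilinear polynomials of degree $p$ on a grid of side $k$, in any dimension, we show that the critical value of one minus the discount factor is asymptotically between $2.70\,p^{1/3}/k$ and $3\,p^{1/3}/k$. The same exponent holds for multilinear splines and for products of any fixed analytic basis. For cosine features, the threshold is determined by the $\ell_3$ norm of the frequencies, up to the cube root of a logarithm that cannot be removed. The convergence results follow from a new inequality, with an optimal constant, that applies to every linear architecture.

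## 1 INTRODUCTION

Large stochastic control problems are often handled by fitting a linear combination of features to the cost-to-go function. The resulting variants of value iteration can diverge [Baird, 1995; Boyan and Moore, 1995]. Two classical remedies are to fit by averaging [Gordon, 1995] and, for a fixed policy, to sample states from its stationary distribution [Tsitsiklis and Van Roy, 1997].

Van Roy and Tsitsiklis (1996) found a third source of stability. Suppose that the state lists the lengths of $d$ queues, each between $0$ and $k-1$, and that a transition changes at most one queue by one customer. They showed that uniform sampling with affine approximations is stable if the discount factor $\beta$ satisfies $k\ge 6/(1-\beta^2)+3$. This condition involves neither the transition probabilities nor the number of queues. An affine function, however, cannot express any interaction between queues.

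Later stability criteria are mostly conditions on a given transition matrix or sampling policy [Melo et al., 2008; Kolter, 2011; Ghosh and Bellemare, 2020; Perdomo et al., 2023]. Hutter et al. (2019) give conditions on the features alone, but allow arbitrary transitions. Mou (2026) obtains guarantees for controlled diffusions from ellipticity, which local transitions need not have. One can also bound the effect of a transition by the Euclidean length of the gradient and apply a dimension-free Markov–Bernstein inequality (see Kosov, 2026). For multilinear polynomials of degree $p$, this requires $1-\beta$ to be of order $\sqrt p/k$, and the gradient inequality involved is sharp. To our knowledge, the true threshold has not been studied.

In this paper, we show that it is of order $p^{1/3}/k$. The exponent has a simple origin. Let $f$ be a product of $p$ centered coordinates, and weight each state by $f^2$. A given coordinate lies within distance $r$ of zero with probability about $(r/k)^3$, so one of the $p$ coordinates is typically within about $kp^{-1/3}$ of zero. A step in that coordinate multiplies $f$ by about $1+p^{1/3}/k$. We prove that no function in the architecture can be amplified much more than this, and that amplification of this size does cause divergence. We first establish a general convergence theorem, and then match it with divergent problems for three families of architectures.

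## 2 MARKOV DECISION PROBLEMS ON GRIDS

The state space is $S=\{0,\dots,k-1\}^d$, where $k\ge2$, and $n=k^d$. Each state $x$ has a finite set of actions $a$, with expected costs $c(x,a)$ and transition probabilities $p_{xy}(a)$. For $\beta\in[0,1)$, the dynamic programming operator acts on functions $f:S\to\mathbb R$ by
$$(Tf)(x)=\min_a\Big(c(x,a)+\beta\sum_y p_{xy}(a)f(y)\Big).$$
It contracts the maximum norm by the factor $\beta$, and its fixed point is the optimal cost-to-go function $V^*$. We make one assumption about the dynamics.

**Assumption 1** *We have $p_{xy}(a)=0$ whenever $\|y-x\|_1>1$.*

Problems and stochastic matrices with this property are called *local*. We write $\langle f,g\rangle=\sum_xf(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

## 3 APPROXIMATIONS AND THEIR STABILITY

### 3.1 COMPACT REPRESENTATIONS

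An *architecture* is a subspace $\mathcal X=\{Mw: w\in\mathbb R^m\}$ of functions on $S$. The matrix $M$ has full column rank and rows $M_x$, and $\Pi$ denotes the orthogonal projection onto $\mathcal X$.

Let $\mathcal F$ be a space of functions on $\{0,\dots,k-1\}$ that contains the constants. For $1\le p\le d$, let $\mathcal X_p(\mathcal F)$ be the span of the products $g_1(x_1)\cdots g_d(x_d)$ in which every $g_i$ belongs to $\mathcal F$ and at most $p$ factors are nonconstant. We call $p$ the *interaction order*.

### 3.2 THE STOCHASTIC APPROXIMATION SCHEME

At time $t$, the algorithm draws a state $x(t)$ uniformly, independently of the past, and sets
$$w(t+1)=w(t)+\alpha(t)\Big((TMw(t))(x(t))-M_{x(t)}w(t)\Big)M_{x(t)}^{\top}.\tag{1}$$

**Assumption 2** *The step sizes are deterministic and nonnegative, with $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha(t)^2<\infty$.*

We use Theorem 1(a) of Van Roy and Tsitsiklis (1996), which says the following. If Assumption 2 holds and, for some $\beta'<1$,
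$$\|Tf-Tg\|\le\beta'\|f-g\|\qquad\text{for all }f,g\in\mathcal X,\tag{2}$$
then $w(t)$ converges with probability 1 to the unique solution $w^*$ of $Mw^*=\Pi TMw^*$.

Call $\beta$ *safe* for $\mathcal X$ if (1) converges with probability 1 for every local problem with discount factor $\beta$, every basis $M$, every $w(0)$, and all step sizes satisfying Assumption 2. The *stability margin* is
$$\delta(\mathcal X)=\sup\{1-\beta:\ \beta\text{ is not safe for }\mathcal X\},$$
with $\delta(\mathcal X)=0$ if every $\beta$ is safe.

### 3.3 MAIN CONVERGENCE RESULT

Let $g$ be a function on $\{0,\dots,k-1\}$. Partition the $k-1$ edges of this path into runs of consecutive edges, so that $g$ is weakly monotone along each run. Let $b_j$ be the largest absolute increment of $g$ on the $j$th run, and let $J(g)$ be the minimum of $\sum_jb_j^2$ over all such partitions. For example, if $g$ is affine, then $J(g)$ is its squared slope.

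For a function $f$ on $S$, let $J(f)$ be the sum of $J$ over the restrictions of $f$ to all $dk^{d-1}$ axis-parallel lines. Define
$$\theta(f)=\left(\frac{J(f)}{12\|f\|^2}\right)^{1/3},\qquad \theta(\mathcal X)=\sup_{0\ne f\in\mathcal X}\theta(f).$$
The case $d=1$ defines $\theta(\mathcal F)$.

**Theorem 1** *Let Assumptions 1 and 2 hold, let $\mathcal X$ be any architecture, and put $\beta'=\beta e^{3\theta(\mathcal X)}$.*

*(a) Inequality (2) holds. In particular, $\delta(\mathcal X)\le3\theta(\mathcal X)$.*

*(b) If $\beta'<1$, then $w(t)\to w^*$ with probability 1, and*
$$\frac{\|Mw^*-V^*\|}{\sqrt n}\le\frac{2}{1-\beta'}\min_{f\in\mathcal X}\|f-V^*\|_\infty .$$

*(c) For every $\mathcal F$ and every $p\le d$, we have $\theta(\mathcal X_p(\mathcal F))\le p^{1/3}\theta(\mathcal F)$.*

### 3.4 PROOF OF THEOREM 1

Let $f^\sharp(x)=\max\{|f(y)|: y\in S,\ \|y-x\|_1\le1\}$. Maxima over neighbors also appear in the study of vertex expansion [Bobkov et al., 2000], where they are bounded from below. We need an upper bound.

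**Lemma 1** *Every nonzero function $f$ on $S$ satisfies $\|f^\sharp\|\le e^{3\theta(f)}\|f\|$.*

*Proof.* Write $\theta=\theta(f)$. If $\theta=0$, then $f$ is constant, so assume $\theta>0$ and fix $\kappa>0$. For an edge $e$ of the grid, let $a_e\le a_e'$ be the values of $|f|$ at its endpoints. At each state,
$$f^\sharp(x)^2\le(1+\kappa)f(x)^2+\sum_{y:\|y-x\|_1=1}\big(f(y)^2-(1+\kappa)f(x)^2\big)_+ .$$
Summing over $x$ gives
$$\|f^\sharp\|^2\le(1+\kappa)\|f\|^2+\sum_e\big(a_e'^2-(1+\kappa)a_e^2\big)_+.\tag{3}$$

Consider a monotone run whose largest absolute increment is $b>0$. For one of its edges, write $a=a_e$, $a'=a'_e$ and $\Delta=a'-a$, so that $\Delta\le b$. Then
$$\int_a^{a'}v(v-b)\,dv=\Delta\Big(a^2+a(\Delta-b)+\Delta\big(\tfrac\Delta3-\tfrac b2\big)\Big)\le ba^2,$$
and therefore
$$a'^2-(1+\kappa)a^2\le\int_a^{a'}\Big((2+\kappa)v-\frac{\kappa v^2}{b}\Big)dv .$$
Along the run, $|f|$ is first nonincreasing and then nondecreasing. The intervals $(a_e,a_e')$ thus cover each level at most twice, and the run contributes to the sum in (3) at most
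$$2\int_0^\infty\Big((2+\kappa)v-\frac{\kappa v^2}{b}\Big)_+dv=\frac{(2+\kappa)^3}{3\kappa^2}\,b^2 .$$
Sum over the runs of an optimal partition of each line. Since $J(f)=12\theta^3\|f\|^2$, the choice $\kappa=4\theta$ gives
$$\frac{\|f^\sharp\|^2}{\|f\|^2}\le1+4\theta+2\theta(1+2\theta)^3=1+6\theta+12\theta^2+24\theta^3+16\theta^4\le e^{6\theta}.\qquad\square$$

Locality implies $|Tf-Tg|\le\beta(f-g)^\sharp$ at every state. Part (a) and the convergence in part (b) now follow from Lemma 1 and the result quoted in Section 3.2.

For the error bound, take $f\in\mathcal X$ and put $\varepsilon=\|f-V^*\|_\infty$, so that $\|Tf-f\|_\infty\le(1+\beta)\varepsilon$. Then
$$\|Mw^*-f\|\le\|\Pi TMw^*-\Pi Tf\|+\|\Pi(Tf-f)\|\le\beta'\|Mw^*-f\|+(1+\beta)\varepsilon\sqrt n .$$
Hence $\|Mw^*-V^*\|\le\varepsilon\sqrt n\,(2+\beta-\beta')/(1-\beta')$, which proves (b) because $\beta'\ge\beta$.

For (c), let $f\in\mathcal X_p(\mathcal F)$, and let $E_i$ denote averaging over $x_i$. The restriction of $f$ to a line lies in $\mathcal F$, and subtracting a constant does not change $J$. Therefore
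$$J(f)\le12\,\theta(\mathcal F)^3\sum_i\|f-E_if\|^2 .$$
Expand $f$ in products of an orthonormal basis of $\mathcal F$ that includes a constant. Each term appears in $f-E_if$ for at most $p$ indices $i$, so the sum is at most $p\|f\|^2$. $\square$

### 3.5 CONSTRUCTING DIVERGENT PROBLEMS

Failure of (2) does not by itself imply divergence. Our lower bounds come from making the projected equation singular, a mechanism also exploited by Kolter (2011) and Hutter et al. (2019).

**Lemma 2** *Suppose that $P$ is a local stochastic matrix and that $\Pi P$ has a real eigenvalue $\lambda>1$ on $\mathcal X$. For every $\beta\in[1/\lambda,1)$, there is a local problem with one action for which $f=\Pi Tf$ has no solution. For this problem, $w(t)$ is unbounded with probability 1 for every $M$, every $w(0)$, and all step sizes satisfying Assumption 2. Thus*
$$\delta(\mathcal X)\ge1-1/\lambda\ge\tfrac12\min\{1,\lambda-1\}.$$

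*Proof.* Replacing $P$ by a mixture of $P$ and the identity, we may assume $\beta\lambda=1$. There is then a nonzero $z=Mv$ orthogonal to $(I-\beta P)\mathcal X$. Take $z$ as the cost function. Then $\langle z,Tf-f\rangle=\|z\|^2$ for all $f\in\mathcal X$, which excludes a fixed point. It also shows that
$$v^\top w(t)-\frac{\|z\|^2}{n}\sum_{t'<t}\alpha(t')$$
is a martingale. Its increments are at most $C\alpha(t)(1+\|w(t)\|)$ in absolute value, so it converges almost surely on the event that $w(t)$ is bounded. On that event $v^\top w(t)\to\infty$, so the event has probability zero. $\square$

When $\beta>1/\lambda$, there is also a failure that needs no tuning of $P$. With zero costs, the iteration $f\mapsto\Pi Tf$ diverges geometrically from the eigenvector, although $V^*=0$.

In Sections 5 and 6 we assemble $P$ from one-dimensional pieces. For each coordinate $i$, let $q_i$ be a function with values in $[0,1]$ and let $K_i$ be a local stochastic matrix, both on $\{0,\dots,k-1\}$. Scan the coordinates in order, selecting coordinate $i$ with probability $q_i(x_i)$. The first coordinate selected moves according to $K_i$, and all others stay. This defines a local matrix $P$. For any product $f=\phi_1\otimes\dots\otimes\phi_d$,
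$$Pf-f=\sum_i\ \bigotimes_{j<i}(1-q_j)\phi_j\ \otimes\ q_i(K_i\phi_i-\phi_i)\ \otimes\ \bigotimes_{j>i}\phi_j.\tag{4}$$
Put
$$\epsilon_i=\frac{\langle\phi_i,q_i\phi_i\rangle}{\|\phi_i\|^2},\qquad\eta_i=\frac{\langle\phi_i,q_i(K_i\phi_i-\phi_i)\rangle}{\|\phi_i\|^2}.$$
If $\tau\ge0$ and $\eta_i\ge\tau\epsilon_i$ for all $i$, telescoping gives
$$\frac{\langle f,Pf-f\rangle}{\|f\|^2}=\sum_i\eta_i\prod_{j<i}(1-\epsilon_j)\ge\tau\big(1-e^{-\sum_i\epsilon_i}\big).\tag{5}$$
In unused coordinates we take $\phi_i=1$ and $q_i=0$.

## 4 EXAMPLE: MULTILINEAR ARCHITECTURES

Let $h\ge2$ divide $k$, and split $\{0,\dots,k-1\}$ into *cells* of $h$ consecutive points. Let $\mathcal F_h$ consist of the grid values of continuous piecewise affine functions with knots at $jh-\frac12$. When $h=k$, the space $\mathcal X_p(\mathcal F_h)$ consists of the multilinear polynomials of degree at most $p$. When $p=d$, it consists of the multilinear splines of mesh $h$. Put
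$$\vartheta=\Big(\frac{p}{h^3-h}\Big)^{1/3}.$$

**Theorem 2** *Let $\mathcal X=\mathcal X_p(\mathcal F_h)$.*

*(a) We have $\theta(\mathcal X)\le\vartheta$. Thus every $\beta<e^{-3\vartheta}$ is safe, and $\delta(\mathcal X)\le3\vartheta$.*

*(b) As $\vartheta\to0$, uniformly in $d,k,h,p$,*
$$\delta(\mathcal X)\ge\big(2\Gamma(\tfrac23)-o(1)\big)\vartheta,\qquad 2\Gamma(\tfrac23)=2.708\ldots$$

*(c) If $p=1$, then $\delta(\mathcal X)/\vartheta\to3$ as $h\to\infty$. Hence the constant 3 in Lemma 1 and Theorem 1 is optimal.*

Part (a) contains the affine guarantee of Van Roy and Tsitsiklis, since their condition gives $\ln(1/\beta)\ge(1-\beta^2)/2\ge3/(k-3)>3(k^3-k)^{-1/3}$. For $k=100$ and $\beta=0.9$, it allows all multilinear polynomials of degree up to 43, in any number of variables.

### 4.1 PROOF OF THEOREM 2

Let $g\in\mathcal F_h$ have slope $b_j$ on the $j$th cell. The edge between cells $j$ and $j+1$ has increment $(b_j+b_{j+1})/2$. Attach this edge to the cell with the larger absolute slope. This preserves monotonicity and the largest absolute increment, so $J(g)\le\sum_jb_j^2$. Summing the variances within cells gives $\|g\|^2\ge\frac{h^3-h}{12}\sum_jb_j^2$. Thus $\theta(\mathcal F_h)^3\le1/(h^3-h)$, and (a) follows from Theorem 1.

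For the lower bounds, let $u_i=(x_i\bmod h)-(h-1)/2$ be the offset of $x_i$ from the center of its cell, and let
$$f(x)=\prod_{i\le p}(-1)^{\lfloor x_i/h\rfloor}u_i .$$
The alternating signs make each factor continuous at the knots, so $f\in\mathcal X$.

Put $Z_i=1/|u_i|$ if $0<|u_i|<(h-1)/2$, and $Z_i=0$ otherwise. Let $Z=\max_{i\le p}Z_i$. If $Z>0$, let the first coordinate attaining the maximum step away from the center of its cell. Otherwise let the state stay. This chain satisfies $Pf=(1+Z)f$.

On each product of cells, $Pf$ is odd in each of $u_1,\dots,u_p$ and does not depend on the other coordinates. It is therefore orthogonal there to every multilinear monomial in $u$ except $u_1\cdots u_p$. Its projection onto the multilinear functions on that product of cells is $\lambda f$, with
$$\lambda=1+\mathbb E Z,$$
where $u_1,\dots,u_p$ are independent and take each offset $u$ with probability $12u^2/(h^3-h)$. This value is the same for every product of cells. Since every member of $\mathcal X$ is multilinear on each of them, $\Pi Pf=\lambda f$.

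If $p=1$, then
$$\mathbb EZ=\frac{12}{h^3-h}\sum_{|u|<(h-1)/2}|u|\sim\frac3h,$$
and (c) follows from (a) and Lemma 2.

For general $p$, let $1\le r\le(h-1)/2$. The offsets with $|u|<r$ form a symmetric set of $N\ge2r-1$ consecutive points. Their probability is $(N^3-N)/(h^3-h)$, which is at least $(2r-2)^3/(h^3-h)$. Hence
$$\Pr(Z>1/r)\ge1-\exp\big(-\vartheta^3(2r-2)^3\big).$$
If instead $r>(h-1)/2$ and $h\ge3$, the same count at $(h-1)/2$ gives $\Pr(Z>1/r)\ge(h-3)^3/(h^3-h)$.

Take any sequence of parameters with $\vartheta\to0$. This forces $h\to\infty$. For fixed $y>0$, the two estimates with $r=1/(2\vartheta y)$ give
$$\liminf\Pr(Z>2\vartheta y)\ge1-e^{-1/y^3}.$$
By Fatou's lemma,
$$\liminf\frac{\mathbb EZ}{2\vartheta}\ge\int_0^\infty\big(1-e^{-1/y^3}\big)dy=\Gamma(\tfrac23).$$
Lemma 2 now gives (b). $\square$

### 4.2 LONGER TRANSITIONS

Routing a customer between two queues changes two coordinates, which Assumption 1 excludes. For multilinear polynomials, such transitions affect only the constant.

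**Theorem 3** *Let $h=k$ and $\mathcal X=\mathcal X_p(\mathcal F_k)$. Let Assumption 2 hold, and suppose that all transitions satisfy $\|y-x\|_1\le\ell$, where $\ell\ge1$. If $1-\beta\ge8\ell\vartheta$, then (2) and the conclusions of Theorem 1(b) hold with $\beta'=\beta(1+7\ell\vartheta)<1$.*

*Proof.* Put $\tau=4\vartheta$, so that $\ell\tau\le\frac12$. For $f\in\mathcal X$ and $I\subseteq\{1,\dots,d\}$, let $\partial_If$ be the mixed derivative in the coordinates of $I$, with $\partial_\emptyset f=f$. Define
$$W(x)=\max_I\tau^{-|I|}|\partial_If(x)|.$$
When $\|y-x\|_1\le\ell$, Taylor's formula gives
$$|f(y)-f(x)|\le W(x)\Big(\prod_i(1+\tau|y_i-x_i|)-1\Big)\le(e^{\ell\tau}-1)W(x).$$

Fix $I$ and the coordinates outside $I$. This fixes $\partial_If$, which we may assume is nonzero. For $i\in I$, the function $\partial_{I\setminus\{i\}}f$ is then an affine function of $x_i$ alone, with slope $\partial_If$. If $I$ attains the maximum in $W$, this function is at most $|\partial_If|/\tau$ in absolute value. That leaves at most $2/\tau+1\le3/\tau$ values of $x_i$. Consequently,
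$$\|W\|^2\le\sum_I\Big(\frac{3}{k\tau^3}\Big)^{|I|}\|\partial_If\|^2 .$$
Write $f=\sum_{|A|\le p}f_A$, where $f_A$ is a multiple of $\prod_{i\in A}u_i$. By orthogonality,
$$\|\partial_If\|^2=\Big(\frac{12}{k^2-1}\Big)^{|I|}\sum_{A\supseteq I}\|f_A\|^2 .$$
Therefore
$$\|W\|^2\le\Big(1+\frac{36}{\tau^3(k^3-k)}\Big)^p\|f\|^2\le e^{9/16}\|f\|^2 .$$
Since $(e^{\ell\tau}-1)e^{9/32}\le7\ell\vartheta$, the maximum of $|f|$ over the possible successors of a state has norm at most $(1+7\ell\vartheta)\|f\|$. The argument of Section 3.4 completes the proof. $\square$

## 5 EXAMPLE: ANALYTIC BASES

One might hope to improve the exponent by using a different one-dimensional basis, such as polynomials of higher degree or Gaussian bumps. No fixed analytic basis achieves this.

**Theorem 4** *Let $\mathcal H$ be a finite-dimensional space of real-analytic functions on $[0,1]$ that contains the constants and a nonconstant function. Let $\mathcal F$ consist of their values at the points $s=(x+\frac12)/k$. There are positive constants $c,C,k_0$, depending only on $\mathcal H$, such that for all $k\ge k_0$ and $1\le p\le d$,*
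$$c\min\{1,\,p^{1/3}/k\}\le\delta(\mathcal X_p(\mathcal F))\le C\,p^{1/3}/k .$$

Throughout the proof, $k$ is large and constants depend only on $\mathcal H$. Write $\langle\cdot,\cdot\rangle_k=\frac1k\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_k$. For a fixed interval $I$, the quadratic form $\langle1_Ig,g\rangle_k$ converges to $\int_Ig^2$, which is positive definite on $\mathcal H$ by analyticity. Its square root is therefore equivalent to the $C^2$ norm on $\mathcal H$, uniformly for large $k$.

### 5.1 PROOF OF THE UPPER BOUND

For a function $g$ on $\{0,\dots,k-1\}$, put $\nabla g(x)=g(x)-g(x-1)$ for $0<x<k$, and $\nabla g(0)=\nabla g(k)=0$. Define the quadratic variation seminorm of a sequence $v$ by
$$[v]^2=\max_{x_0<x_1<\cdots}\ \sum_j\big(v(x_{j+1})-v(x_j)\big)^2 .$$
If $g$ is nonconstant, partition its edges into alternately increasing and decreasing runs, and select a steepest edge from each. The selected increments alternate in sign. Using them together with the two endpoint zeros gives
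$$J(g)\le\tfrac12[\nabla g]^2.\tag{6}$$
For $g\in\mathcal F$, the seminorm $[\nabla g]$ is at most the total variation of $\nabla g$, which is $O(\|g\|_k/k)$. Since $\|g\|^2=k\|g\|_k^2$, we obtain $\theta(\mathcal F)=O(1/k)$, and Theorem 1 applies.

### 5.2 PROOF OF THE LOWER BOUND

We build an approximate eigenvector from motion near one point, and then make it exact by spreading a small correction over a larger set. Hutter et al. (2019) use a correction of this kind for unrestricted transitions.

Choose $s_0\in(0,1)$ at which some member of $\mathcal H$ has nonzero derivative, and let $z$ be a nearest grid point. On the subspace $\{g\in\mathcal H:g(z)=0\}$, let $\phi$ represent the functional $g\mapsto g'(z)$. With $\mu=\langle\phi,1\rangle_k$, we have
$$\phi(z)=0,\qquad\langle\phi,g\rangle_k=g'(z)+\mu g(z)\quad(g\in\mathcal H),\qquad\phi'(z)=\|\phi\|_k^2\asymp1 .$$
Since $\phi$ is bounded in $C^2$, there is a fixed interval $I$ around $s_0$ such that $\phi'\ge c_1>0$ on a fixed neighborhood of $I$ in $(0,1)$. Also, $|\phi|$ is bounded below on a fixed subinterval. The forms $\langle1_Ig,g\rangle_k$ and $\langle\phi^2g,g\rangle_k$ are thus uniformly positive definite on $\mathcal H$.

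Let $\rho=l/k\le\rho_0$, where $l$ is a positive integer and $\rho_0$ is a small constant, and let $B=[z-\rho,z+\rho]\subseteq I$. Define
$$m_0=\langle1_B,1\rangle_k\asymp\rho,\qquad m_2=\langle1_B,(s-z)^2\rangle_k\asymp\rho^3,\qquad\gamma_0=\frac{s-z+\mu m_2/m_0}{\rho}\,1_B .$$
The grid points of $B$ are symmetric about $z$. Taylor expansion therefore gives, for $g\in\mathcal H$,
$$\langle\gamma_0,g\rangle_k=\frac{m_2}{\rho}\langle\phi,g\rangle_k+O(\rho^3)\|g\|_k,\qquad\langle1_B\phi,g\rangle_k=O(\rho^3)\|g\|_k .$$
Let $\Pi_0$ be the projection onto $\mathcal F$. Inverting the two positive definite forms, we find $\psi_1,\psi_2\in\mathcal H$, both of maximum norm $O(\rho^3)$, such that
$$\Pi_0(\gamma_0+1_I\psi_1)=\frac{m_2}{\rho}\phi,\qquad\Pi_0\big((\tfrac12 1_B+\phi\psi_2)\phi\big)=0 .$$

Put $\gamma=\gamma_0+1_I\psi_1$ and $q=\frac121_B+\phi\psi_2+\epsilon$, where $\epsilon=C_1\rho^3$. Choosing $C_1$ large and then $\rho_0$ small ensures that
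$$\tfrac121_B+\rho^3\le q\le1,\qquad|\gamma|\le C_2q .$$
The function $\gamma$ is supported in $I$. There, a step right raises $\phi$ by at least $c_1/k$, and a step left lowers it by at least $c_1/k$. Hence there is a local stochastic matrix $K$ with $q(K\phi-\phi)=c_1\gamma/(C_2k)$. We have arranged that
$$\Pi_0(q\phi)=\epsilon\phi,\qquad\Pi_0\big(q(K\phi-\phi)\big)=\eta\phi,\qquad\frac\eta\epsilon\asymp\frac1{k\rho}=\frac1l .$$

Use $\phi,q,K$ in the first $p$ coordinates of (4). The projection of $Pf$ onto $\mathcal F^{\otimes d}$ is then a multiple $\lambda f$ of $f$. Since $f\in\mathcal X_p(\mathcal F)\subseteq\mathcal F^{\otimes d}$, we have $\Pi Pf=\lambda f$.

Finally, take $k\ge1/\rho_0$ and $l=\max\{1,\lfloor\rho_0kp^{-1/3}\rfloor\}$. Then $\rho\le\rho_0$ and $p\rho^3\ge\rho_0^3/8$. By (5), $\lambda-1\ge c_2/l\ge c_2\min\{1,p^{1/3}/k\}$ for a constant $c_2>0$. Lemma 2 completes the proof. $\square$

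## 6 EXAMPLE: COSINE FEATURES

For $0\le j<k$, let $\varphi_j(x)=\cos(\pi j(x+\frac12)/k)$. The products $\varphi_\xi=\varphi_{\xi_1}\otimes\dots\otimes\varphi_{\xi_d}$ form an orthogonal basis of eigenfunctions of the grid Laplacian. They are the proto-value functions of the grid [Mahadevan and Maggioni, 2007].

Let $\Lambda\subseteq\{0,\dots,k-1\}^d$ be any set containing a nonzero vector, and let $\mathcal X_\Lambda$ be the span of $\{\varphi_\xi:\xi\in\Lambda\}$. Put
$$R=\max_{\xi\in\Lambda}\|\xi\|_3,\qquad Q=\max_{\xi\in\Lambda}\|\xi\|_2,\qquad r=\max_{\xi\in\Lambda}\|\xi\|_\infty,\qquad L=1+\lfloor\log_2r\rfloor .$$
Selecting features by their Laplacian eigenvalues controls $Q$. Stability is governed by $R$.

**Theorem 5** *There are absolute constants $c,c_0>0$ with the following properties.*

*(a) For every $\Lambda$, $\ \delta(\mathcal X_\Lambda)\le3\theta(\mathcal X_\Lambda)\le\dfrac6k\min\{LR^3,\,rQ^2\}^{1/3}$.*

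*(b) If $R\le c_0k$, then $\delta(\mathcal X_\Lambda)\ge cR/k$.*

*(c) For every value of $L$, there are $k,d,\Lambda$ with $R\le c_0k$ and $\delta(\mathcal X_\Lambda)\ge cL^{1/3}R/k$.*

For the box $\{0,\dots,r\}^d$, and for the $\ell_1$ and $\ell_2$ balls of integer radius $r$, we have $rQ^2=R^3$. In the range of (b), their margins are therefore of order $rd^{1/3}/k$, $r/k$ and $r/k$, respectively. So both ends of the range from $R/k$ to $L^{1/3}R/k$ are attained. Some restriction on $R$ is necessary in (b), because the full basis gives a lookup table.

### 6.1 PROOF OF PART (a)

For real $a,b$,
$$(a-b)^2\le2\big|a|a|-b|b|\big|\le2|a-b|(|a|+|b|).$$
The first inequality bounds $[v]^2$ by twice the total variation of $v|v|$. The second, with Cauchy–Schwarz, then gives $[v]^2\le4\|v\|\|v'\|$, where $v'$ is the sequence of increments of $v$.

Let $g=\sum_{j\le r}a_j\varphi_j/\|\varphi_j\|$. The sequences $\nabla\varphi_j(x)=-2\sin(\frac{\pi j}{2k})\sin(\frac{\pi jx}k)$ are orthogonal, and their increments are $-4\sin^2(\frac{\pi j}{2k})\varphi_j$. Hence
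$$[\nabla g]^2\le4\Big(\frac\pi k\Big)^3\Big(\sum_jj^2a_j^2\Big)^{1/2}\Big(\sum_jj^4a_j^2\Big)^{1/2}.$$
The product of the two square roots is at most $r\sum_jj^2a_j^2$. If the frequencies of $g$ lie in one block $[2^l,2^{l+1})$, it is also at most $\sqrt2\sum_jj^3a_j^2$.

The nonconstant part of a general $g$ splits into $L$ such blocks, as in Peetre's (1976) embedding of Besov spaces into spaces of bounded quadratic variation. The triangle inequality, Cauchy–Schwarz and (6) yield
$$J(g)\le2\sqrt2\Big(\frac\pi k\Big)^3\min\Big\{L\sum_jj^3a_j^2,\ r\sum_jj^2a_j^2\Big\}.$$
Sum over all lines and apply Parseval's identity. For $f\in\mathcal X_\Lambda$, this gives
$$J(f)\le2\sqrt2(\pi/k)^3\min\{LR^3,rQ^2\}\|f\|^2 .$$
Since $3\pi(\sqrt2/6)^{1/3}<6$, part (a) follows. $\square$

### 6.2 PROOF OF PART (b)

Choose $\xi\in\Lambda$ with $\|\xi\|_3=R$, and take $c_0\le1/12$. For a coordinate with $\xi_i>0$, put
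$$\omega=\frac{\pi\xi_i}k,\qquad v=\omega(x+\tfrac12)-\frac\pi2,\qquad N=\Big\lceil\frac R{\xi_i}\Big\rceil,\qquad F=\frac{\sin Nv}{N\sin v}.$$
Define
$$\phi_i=\sin v=-\varphi_{\xi_i},\qquad q_i=\tfrac12F^6(1+N^2\sin^2v),\qquad b_i=NF^6\sin v\cos v .$$
Then $|b_i|\le q_i\le1$. Where $q_i>0$, let $K_i$ attempt the steps $\pm1$ with probabilities $\frac12(1\pm b_i/q_i)$, staying in place if the step would leave the grid. The formula for $\phi_i$ satisfies $\phi_i(-1)=\phi_i(0)$ and $\phi_i(k)=\phi_i(k-1)$. Thus, at every grid point,
$$q_i(K_i\phi_i-\phi_i)=(\sin\omega)\,b_i\cos v-(1-\cos\omega)\,q_i\sin v .$$

Both $q_i\sin v$ and $b_i\cos v$ are odd trigonometric polynomials of degree less than $6N$ that change sign under $v\mapsto v+\pi$. They are therefore combinations of the functions $\sin jv=\pm\varphi_{j\xi_i}$ with $j$ odd and $j\xi_i<6N\xi_i\le12R\le k$. By (4), $Pf$ is a combination of basis functions $\varphi_\zeta$ with $\zeta\ge\xi$ in every coordinate. Since $\xi$ maximizes the $\ell_3$ norm, only $\zeta=\xi$ belongs to $\Lambda$. Hence $\Pi Pf=\lambda f$ for some real $\lambda$.

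By orthogonality, $\epsilon_i$ and $\eta_i$ are coefficients of $\sin v$ in these expansions:
$$\epsilon_i=\frac2\pi\int_{-\pi/2}^{\pi/2}q_i\sin^2v\,dv,\qquad\eta_i=\frac{2N\sin\omega}\pi\int_{-\pi/2}^{\pi/2}F^6\sin^2v\cos^2v\,dv-(1-\cos\omega)\epsilon_i .$$
On this interval $|F|\le\min\{1,\pi/(2N|v|)\}$, and $F\ge2/\pi$ when $|v|\le\pi/(4N)$. Both integrals are therefore $\asymp N^{-3}$.

Since $N\omega\ge\pi R/k\ge\omega$, for small enough $c_0$ we obtain
$$\frac{\eta_i}{\epsilon_i}\ge c_1N\omega-\frac{\omega^2}2\ge\frac{c_2R}k,\qquad\sum_i\epsilon_i\ge c_3\sum_i\frac{\xi_i^3}{R^3}=c_3,$$
with absolute positive constants. Equation (5) and Lemma 2 give (b). $\square$

### 6.3 PROOF OF PART (c)

Here we make the projected transition matrix symmetric, so that a large Rayleigh quotient supplies a large real eigenvalue.

Fix $r=2^L-1$. Let $d\to\infty$, let $k\ge d$ be odd, and put $\rho=(dL^2)^{-1/3}$. Constants in $O(\cdot)$ may depend on $r$. Those in $\asymp$ are absolute, once $d$ is large enough. Use the centered position $s=(x+\frac12)/k-\frac12$. For odd $j$ we have $\varphi_j=\pm\sin\pi js$. Let $\mathcal G$ be the span of these functions for odd $j\le r$.

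Let $\mathcal U$ consist of the combinations of $\sin2\pi js$, $1\le j\le r$, that vanish at $s=1/(2k)$. We regard them as functions on edges by evaluating at midpoints. For $g_1,g_2\in\mathcal G$, the function
$$U_{g_1,g_2}(s)=g_1(s-\tfrac1{2k})g_2(s+\tfrac1{2k})-g_2(s-\tfrac1{2k})g_1(s+\tfrac1{2k})$$
belongs to $\mathcal U$. Every $U\in\mathcal U$ is odd and vanishes at $1/(2k)$, so Taylor expansion gives $|U(s)|=O(\rho^3)\|U\|_k$ for $|s|\le\rho$. The projection of $\frac14\operatorname{sign}(s)1_{\{|s|\le\rho\}}$ onto $\mathcal U$ therefore has maximum norm $O(\rho^4)$. Subtract this projection to obtain a function $\sigma$ on edges that is orthogonal to $\mathcal U$.

Let $K_0$ be the local chain that crosses each edge $e$ rightward with probability $\max\{\sigma(e),0\}$ and leftward with probability $\max\{-\sigma(e),0\}$. For $g_1,g_2\in\mathcal G$,
$$\langle g_1,K_0g_2\rangle-\langle g_2,K_0g_1\rangle=\sum_e\sigma(e)U_{g_1,g_2}(e)=0 .$$
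Also, $\langle g_1,(K_0-I)g_2\rangle$ is the sum over edges of $\sigma(e)$, times the increment of $g_2$, times the value of $g_1$ at the point of departure. Expanding at zero gives
$$\langle g_1,(K_0-I)g_2\rangle_k=\frac1k\Big(\frac{\rho^2}4g_1'(0)g_2'(0)+O(\rho^3)\|g_1\|_k\|g_2\|_k\Big).\tag{7}$$

Write $K_0-I=q(K-I)$, where $K$ is local and stochastic, $q=1$ for $|s|\le2\rho$, and $q=O(\rho^4)$ elsewhere. Use $q,K$ in all $d$ coordinates. Let $H$ be the operator obtained by restricting $P-I$ to $\mathcal G^{\otimes d}$ and projecting back onto that space. By (4) and (7), $H$ is symmetric and has norm $O(d\rho^2/k)=O(1/(\rho k))$.

Now take
$$\phi=\sum_{j\le r,\ j\text{ odd}}j^{-2}\sin\pi js,\qquad f=\phi^{\otimes d}.$$
We have $\|\phi\|_k\asymp1$ and $\phi'(0)\asymp L$. Thus $\epsilon_i\asymp L^2\rho^3=1/d$ and $\eta_i\asymp L^2\rho^2/k$. By (5), $\langle f,Hf\rangle\ge c_1\|f\|^2/(\rho k)$ for an absolute constant $c_1>0$.

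The normalized squared coefficients of $f$ define a random frequency vector with independent coordinates and $\mathbb E\xi_1^3\asymp L$. Let
$$\Lambda=\big\{\xi\in\{1,3,\dots,r\}^d:\ \|\xi\|_3^3\le2d\,\mathbb E\xi_1^3\big\}.$$
For large $d$, the largest frequency in $\Lambda$ is $r$, and $R^3$ is at most an absolute constant times $dL$. In particular, $R/k\to0$.

By the law of large numbers, $\|f-\Pi f\|=o(\|f\|)$. The bound on the norm of $H$ then shows that $\Pi f$ has Rayleigh quotient at least $c_1/(2\rho k)$ for large $d$. The symmetric operator $\Pi(P-I)$ on $\mathcal X_\Lambda$ consequently has an eigenvalue of at least
$$\frac{c_1(dL^2)^{1/3}}{2k}\ge\frac{c_2L^{1/3}R}k .$$
Lemma 2 completes the proof. $\square$

## 7 CONCLUSIONS

Locality alone stabilizes multilinear architectures with interaction order up to a constant times $(k(1-\beta))^3$, whatever the number of state variables. Beyond that order, the algorithm can diverge even on a problem with a single action. The same exponent governs splines and analytic product bases, and for cosine features it appears as the $\ell_3$ norm of the frequencies.

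These results concern uniform sampling and the worst local dynamics. A particular system may remain stable at larger discount factors. We have not determined the exact constant in Theorem 2 for $p>1$. Asymptotically it lies between $2\Gamma(2/3)$ and $3$, which differ by less than eleven percent.
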